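# A telescoping proof of the upper bound for BDeu local scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cussens's upper bound on BDeu local scores, originally deduced from Alzer's inequality for the multivariate beta function, is proved by summing one elementary inequality over the datapoints. The proof covers every complete discrete dataset and every positive equivalent sample size. It uses only $\Gamma(x+1)=x\Gamma(x)$ and the power series of the logarithm, and it gives the gap between bound and score exactly. Of Cussens's two relaxations of the bound, the first is recovered in a slightly sharper form. The second, intended for pruning, is shown to be false as stated, and a corrected version is proved for Dirichlet parameters at most 1.

## 1 The BDeu local score

Fix a complete dataset of $N\ge1$ observations on finitely many discrete variables, an equivalent sample size $\alpha>0$, and a child variable with $r\ge2$ values. Let $W$ be a set of parents with $q$ joint instantiations. Write $n_{jk}$ for the number of datapoints with parent instantiation $j$ and child value $k$, and put
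$$n_j=\sum_{k=1}^r n_{jk},\qquad c=\frac{\alpha}{qr}.$$
The (log) BDeu local score [6] is
$$z(W)=\sum_{j,k}\log\frac{\Gamma(n_{jk}+c)}{\Gamma(c)}-\sum_j\log\frac{\Gamma(n_j+rc)}{\Gamma(rc)}.\tag{1}$$
Logarithms are natural, and sums run over all $j\le q$ and $k\le r$ unless otherwise indicated. The number of positive $n_j$ is denoted by $q^+$, and the number of positive $n_{jk}$ by $s^+$.

Mix the empirical joint distribution of all the variables with the uniform one, in the proportions $N:\alpha$. Under this mixture the conditional entropy of the child given $W$ is
$$H(W)=-\sum_{j,k}\frac{n_{jk}+c}{N+\alpha}\log\frac{n_{jk}+c}{n_j+rc}.\tag{2}$$

## 2 Existing bounds and their use

A parent set that scores worse than one of its subsets never occurs in an optimal Bayesian network [8]. Upper bounds on $z$ therefore allow parent sets to be discarded without being scored. De Campos and Ji [5] gave bounds for this purpose, and Correia, Cussens and de Campos [3] later gave stronger pruning rules.

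The bound considered here is the main result of Cussens [4]. The same expression appears as an asymptotic approximation in the work of Ueno [9]. Cussens showed that it is an upper bound at every sample size. His proof, the only one I know of, writes (1) in terms of the $r$-variable beta function and applies a sharp inequality of Alzer [1], valid for real arguments. The gamma functions in Alzer's constant are then cancelled, and the unobserved parent instantiations are restored to form the entropy.

Since counts are integers, an inequality for real arguments is more than is needed. It is enough to compare the effect of a single datapoint on the score and on the bound. This removes both Alzer's theorem and the calculation with its constant.

The ingredients are classical. The series (4) below is the one used by Robbins [7] for Stirling's formula. Comparing a Dirichlet marginal likelihood with an entropy expression one observation at a time, with the help of the same function, is how Willems, Shtarkov and Tjalkens [10] bound the binary Krichevsky–Trofimov estimator. The observation made here is that a single such comparison gives exactly Cussens's bound, for all $r$ and $\alpha$.

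## 3 Exploiting the integer counts

**Theorem 1** (Cussens [4]). *In the setting of Section 1, every parent set $W$ satisfies $z(W)\le b(W)$, where*
$$b(W)=\alpha\log r-(N+\alpha)H(W)+\frac12\sum_j\log\Big(1+\frac{n_j}{rc}\Big)-\frac12\sum_{j,k}\log\Big(1+\frac{n_{jk}}{c}\Big).\tag{3}$$

*Proof.* For $x>0$ let $f(x)=(x-\frac12)\log x$ and $g(x)=f(x+1)-f(x)-\log x$. With $u=1/(2x+1)$,
$$g(x)=\Big(x+\frac12\Big)\log\frac{x+1}{x}=\frac1{2u}\log\frac{1+u}{1-u}=1+\frac{u^2}3+\frac{u^4}5+\cdots.\tag{4}$$
So $g$ is decreasing in $x$, which says that
$$\log x-\log y\le[f(x+1)-f(x)]-[f(y+1)-f(y)]\qquad(0<x\le y).\tag{5}$$

Read the datapoints in any order. If the $t$th has parent instantiation $j$ and child value $k$, set
$$x_t=c+\#\{\text{earlier datapoints with }(j,k)\},\qquad y_t=rc+\#\{\text{earlier datapoints with }j\}.$$
Clearly $x_t\le y_t$. Over the datapoints with a given $(j,k)$, the number $x_t$ runs through $c,c+1,\dots,c+n_{jk}-1$. Over those with a given $j$, the number $y_t$ runs through $rc,rc+1,\dots,rc+n_j-1$.

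Sum (5) over the pairs $(x_t,y_t)$. The left side becomes (1), because $\Gamma(x+1)=x\Gamma(x)$, and the right side telescopes:
$$z(W)\le\sum_{j,k}[f(n_{jk}+c)-f(c)]-\sum_j[f(n_j+rc)-f(rc)].\tag{6}$$
The right side of (6) is $b(W)$. Indeed, the part $-\frac12\log x$ of $f$ gives the two sums in (3), and the part $x\log x$ gives
$$\sum_{j,k}(n_{jk}+c)\log\frac{n_{jk}+c}{n_j+rc}+qrc\log\frac{rc}{c}=-(N+\alpha)H(W)+\alpha\log r.\qquad\square$$

To match (3) with the form printed as equation (10) of [4], note that an index $j$ with $n_j=0$ contributes nothing to the two sums. Each of the other $q^+$ indices contributes
$$\frac12\big[(r-1)\log c-\log r\big]+\frac12\Big[\log(n_j+rc)-\sum_k\log(n_{jk}+c)\Big].$$
Equations (8) and (13) of [4] are rearrangements of the same bound.

The first relaxation removes the individual counts from the two sums.

**Corollary 2.** *In the same setting,*
$$\begin{aligned}2z(W)\le{}&2[\alpha\log r-(N+\alpha)H(W)]+(s^+-q^+)\log c+q^+\log\Big(\frac{N}{q^+r}+c\Big)\\&-(s^+-1)\log(1+c)-\log(N-s^++1+c).\end{aligned}\tag{7}$$

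*Proof.* Concavity of the logarithm, applied to the $q^+$ positive $n_j$, gives
$$\sum_j\log\Big(1+\frac{n_j}{rc}\Big)\le q^+\log\Big(\frac N{q^+r}+c\Big)-q^+\log c.$$
Since $\prod(1+a_m)\ge1+\sum a_m$ for non-negative $a_m$,
$$\prod_{j,k}\Big(1+\frac{n_{jk}}c\Big)=\Big(\frac{1+c}{c}\Big)^{s^+}\prod_{n_{jk}\ge1}\Big(1+\frac{n_{jk}-1}{1+c}\Big)\ge\frac{(1+c)^{s^+-1}(N-s^++1+c)}{c^{s^+}}.$$
Substitute both estimates into (3). $\square$

This implies equation (12) of [4], which has $N-s^++c$ in the last logarithm.

**Remark (real arguments).** Nothing in this paper depends on Alzer's inequality, but it too follows from (4), at the extra cost of the convexity of $\log\Gamma$ and a limit. Put $\mu=\log\Gamma-f$. The inequality, as quoted in [4], says that $\sum_k\mu(x_k)-\mu(\sum_kx_k)$ attains its maximum over $[c,\infty)^r$ at $(c,\dots,c)$.

The argument adapts Artin's treatment of Stirling's formula [2]. We have $\mu(x)=\mu(x+1)+g(x)$, and $g$ is convex because each term of (4) is convex in $x$. Hence, for every positive integer $m$,
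$$\mu''(x)\ge\mu''(x+m)\ge-f''(x+m)=-\frac1{x+m}-\frac1{2(x+m)^2}.$$
Letting $m\to\infty$ shows that $\mu$ is convex. Each partial derivative $\mu'(x_k)-\mu'(x_1+\dots+x_r)$ is therefore at most zero, as required.

## 4 How large is the gap?

The only inequality in the proof of Theorem 1 is (5), so the loss is known exactly:
$$b(W)-z(W)=\sum_{t=1}^N[g(x_t)-g(y_t)].\tag{8}$$
Every term is positive, since $x_t<y_t$ and $g$ is strictly decreasing. The gap thus widens with each new datapoint.

It nevertheless stays bounded. As in [7], comparing (4) with a geometric series gives
$$0<g(x)-1<\frac{u^2}{3(1-u^2)}=\frac1{12x}-\frac1{12(x+1)}.$$
Each term of (8) is less than $g(x_t)-1$, so the datapoints with a given $(j,k)$ contribute less than $1/(12c)$ in total. Alternatively, the first of them contributes less than $g(c)-1<\frac12\log(1+1/c)$, and the rest contribute less than $1/12$. Therefore
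$$0<b(W)-z(W)<s^+\min\Big\{\frac1{12c},\ \frac12\log\Big(1+\frac1c\Big)+\frac1{12}\Big\}.\tag{9}$$
Since $s^+\le qr$, for fixed $W$ and $\alpha$ the gap is bounded independently of $N$. The improvement with sample size reported in [4] is thus, for this bound, an improvement relative to the size of the score.

## 5 Consequences for pruning

For pruning one wants to bound $z(W)$ using the counts for sets $L\subset W\subset U$ of candidate parents. From now on the parent set is shown as an argument of $q,c,q^+$ and $s^+$. Let $c_L$ and $c_U$ satisfy $0<c_U\le c(W)\le c_L$. With $r_v$ the number of values of variable $v$, the choice made in [4] is
$$c_L=\frac{c(L)}{\min_{v\in W\setminus L}r_v},\qquad c_U=c(U)\min_{v\in U\setminus W}r_v.$$

To use (7), a lower bound on $s^+(W)-q^+(W)$ is needed. The one proposed in [4] is $s^+(L)-q^+(L)$, but this fails when $W$ determines the child in the data and $L$ does not. A valid substitute comes from optimising over extensions of each parent instantiation, an idea of Correia et al. [3]. For each observed instantiation $\ell$ of $L$, let $m_\ell$ be the largest number of distinct child values seen with a single instantiation of $U$ extending $\ell$. Put $d=\sum_\ell(m_\ell-1)$, and write $\log^+x=\max\{0,\log x\}$.

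**Corollary 3.** *If $L\subset W\subset U$, $0<c_U\le c(W)\le c_L$ and $c(W)\le1$, then*
$$\begin{aligned}2z(W)\le{}&2[\alpha\log r-(N+\alpha)H(U)]+d\log c_L+q^+(U)\log^+\Big(\frac N{q^+(L)r}+c_L\Big)\\&-(s^+(L)-1)\log(1+c_U)-\log(N-s^+(U)+1+c_U).\end{aligned}\tag{10}$$

*Proof.* Each observed instantiation of $W$ contributes to $s^+(W)-q^+(W)$ one less than the number of child values seen with it. For each $\ell$, restrict to $W$ an instantiation of $U$ attaining $m_\ell$. These restrictions are distinct, and each is seen with at least $m_\ell$ child values. So $s^+(W)-q^+(W)\ge d\ge0$, and since $c(W)\le1$,
$$(s^+(W)-q^+(W))\log c(W)\le d\log c(W)\le d\log c_L.$$
Next, $H(W)\ge H(U)$, since both are conditional entropies under the same joint distribution. Finally, adding parents cannot decrease $q^+$ or $s^+$, and $1\le s^+\le N$. Hence each term of (7) is at most the corresponding term of (10). $\square$

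Equation (14) of [4] differs from (10) in having $s^+(L)-q^+(L)$ for $d$, $\log$ for $\log^+$, and no $+1$ in the last logarithm. In that form the inequality is false.

For a counterexample, let variable 1 have $m\ge2$ values, and let variable 2 and the child be binary. Take four datapoints, two with all variables equal to 0 and two with all variables equal to 1. Let $L=\emptyset$, $W=\{1\}$ and $U=\{1,2\}$. Then
$$c_L=c_U=c=\frac{\alpha}{2m},\qquad q^+(L)=1,\qquad s^+(L)=q^+(U)=s^+(U)=2.$$
The claimed upper bound on $2z(W)$ is
$$2\alpha\log2-2(4+\alpha)H(U)+\log\frac{c(2+c)}{1+c}\ \le\ 2\alpha\log 2+\log(2c).$$
This tends to $-\infty$ as $\alpha\to0$ or $m\to\infty$, whereas
$$z(W)=2\log\frac{1+c}{2+4c}>\log\frac1{16}.$$

The error can affect pruning. For $\alpha=1$ and $m=2^{14}$, the claimed bound on $z(W)$ is at most $\log\frac1{64}$, which is below $z(L)=\log\frac3{128}$. So $W$ would be discarded in favour of $L$, although $z(W)>z(L)$. This concerns only equation (14) of [4]. The main bound and its first relaxation hold in full, by Theorem 1 and Corollary 2.
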